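# The Value of the Best Logit Bias from a Dimension-Free Number of Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

A logit bias adapts a frozen language model by adding one vector to its logits at every step. The reward is a nonconcave function of this vector, and the existing guarantee requires the ideal correction to be nearly the same at every prefix. We remove that requirement. For any base model and any reward in $[0,1]$, consider the expected reward minus $\tau$ times an explicit upper bound on the KL divergence from the base model. We show that its global maximum over logit biases can be estimated to within $\varepsilon$ from $(2/(\tau\varepsilon))^{O(1/\tau^2)}$ rollouts. This number depends on neither the vocabulary size $d$ nor the horizon. An $\varepsilon$-optimal bias can be computed from $O(d/(\tau\varepsilon))$ rollouts plus a dimension-free term, and this rate is minimax optimal. The method correlates rollouts through a shared sampling seed. Its analysis rests on a dimension-free de Finetti theorem, which shows that selecting among such seeds is equivalent to choosing a random logit bias. With ordinary sampling, even under adaptively chosen biases, estimating the optimum takes $d^{\Omega(1)}$ rollouts.

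## 1 Introduction

When a model's weights are out of reach, adaptation must act on its prompt or on its decoder. Cohen et al. [1] propose learning a single logit-bias vector from rollouts. They bound the reward of any bias that approximates the KL-optimal correction at every prefix, and they give an unbiased estimator of an averaged correction. Their theory does not say whether a given task admits a useful bias, or how many rollouts are needed to find one.

Both questions look difficult. A vocabulary has on the order of $10^5$ tokens, and in the worst case even one accurate policy gradient takes that many rollouts. Moreover, the gradient can vanish at the base model while a very good bias exists elsewhere.

> *How many rollouts does it take to learn how much the best logit bias can gain, and how many to find it?*

We show that the first number is independent of the vocabulary and the horizon. Up to a dimension-free term, the second is the cost of a single gradient estimate. The additional access we need is control of the sampler during training, which a logits processor provides. The output is an ordinary logit bias.

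**Contributions.** First, we identify the optimum over all logit biases with the free energy of random sampling seeds, up to an error that is uniform in the dimension (Theorem 2). Second, we estimate this optimum from a dimension-free number of rollouts, polynomial in $1/\varepsilon$ for fixed $\tau$ (Theorem 3). Third, we learn a globally near-optimal bias at the minimax rate, with no factorization or realizability assumption (Theorem 4). Lower bounds show that correlated rollouts, an exponential dependence on $1/\tau$, and a penalty other than the exact KL divergence are each necessary for dimension-free estimation (Theorem 6).

## 2 Related work

**Estimating an optimum without learning it.** Kong, Valiant and Brunskill [2] estimate the optimal value of a linear contextual bandit with known Gaussian context law. They use about $\sqrt d$ samples and show that this is necessary. Lee et al. [3] treat more general linear bandits. De, Mossel and Neeman [4] give dimension-free query algorithms for testing low-dimensional structure in Gaussian space. Diakonikolas et al. [5] use queries to smoothed gradients for agnostic learning in that space. We know of no earlier dimension-free value estimate for a high-dimensional policy class over arbitrary sequence models and rewards.

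**Agnostic and regularized policy learning.** Agnostic policy learning is intractable in general, even with resets [6], and positive results for first-order methods assume gradient dominance [7]. Rates of order $1/(\tau\varepsilon)$ are known for KL-regularized bandits under realizability [8].

**Random search over perturbations.** Selecting among random weight perturbations [9] or random logit biases [10] works well empirically. Piontkovskaia and Nikolenko [11] observe that best-of-$N$ progress along a fixed direction is dimension-free. Vence-Nogueira [12] samples Lipschitz tilts of a Gaussian at a dimension-free cost that is exponential in the squared Lipschitz constant. We relate selection to the global optimum of a nonconcave parametric problem, with matching upper and lower estimates.

**Origins of the techniques.** Our decoder is the random time-change representation of jump processes [13]. It is closely related to recycled Gumbel noise [14], and sharing randomness across rollouts appears in PEGASUS [15]. Diaconis and Freedman [16] prove a finite de Finetti theorem for one sequence whose density depends only on its sum. We treat arbitrarily many such sequences at once, using an entropy-increment argument in the spirit of [17, 18]. The search is a splitting-and-pruning scheme of the kind in [19, 20], and Lemma 8 uses a classical Laguerre expansion [21].

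## 3 Preliminaries

Let $\mathbb V$ be a vocabulary of size $d$. A prompt $x$ is drawn from $\rho$, and a completion ends at EOS or after $T$ tokens. The base policy $\pi_0$ is arbitrary and may have zeros. A bias $\delta\in\mathbb R^d$ defines the policy
$$\pi_\delta(a\mid x,y_{<t})\propto\pi_0(a\mid x,y_{<t})\,e^{\delta_a},$$
and $p_\delta$ denotes the resulting law of prompt and completion. Rewards lie in $[0,1]$ and may be noisy. Their mean under $p_\delta$ is $J(\delta)$.

Throughout, $\tau,\varepsilon\in(0,1]$. We write $C$ for absolute constants and $C_\tau$ for constants that depend only on $\tau$.

**Regularized objective.** Fix positive integer *caps* $n_a$ such that no completion contains token $a$ more than $n_a$ times. The choice $n_a=T$ is always valid, EOS has cap 1, and a repetition limit enforces any smaller caps. Corollary 5 replaces caps by moment bounds. With $\kappa(u)=u-1-\log u$, define
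$$D(\delta)=\sum_a n_a\,\kappa(e^{-\delta_a}),\qquad F(\delta)=J(\delta)-\tau D(\delta),\qquad F^\star=\max_{\delta\in\mathbb R^d}F(\delta).$$
For small biases, $D(\delta)\approx\frac12\sum_an_a\delta_a^2$. The maximum exists because $D$ is coercive. Since $F(0)\ge0$, we have $F^\star\in[0,1]$, and every maximizer has $D\le1/\tau$.

**Clock decoder.** The decoder takes a vector $G\in(0,\infty)^d$. It gives token $a$ a clock with one tick at $G_a$ and $n_a-1$ independent uniform ticks in $(0,G_a)$. All clocks start at 0. At step $t$, clock $a$ runs at speed $\pi_0(a\mid x,y_{<t})$ until some clock reaches its next tick. That clock's token is emitted, and all clocks keep their positions for the next step.

Let $f(G)\in[0,1]$ be the mean reward of this decoder on a fresh prompt. Let $P^m_\delta$ be the product of Gamma laws with shapes $mn_a$ and rates $e^{\delta_a}$, and write $P_\delta=P_\delta^1$. A direct computation gives $\mathrm{KL}(P^m_\delta\|P^m_0)=mD(\delta)$.

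**Proposition 1.** *If $G\sim P_\delta$, the clock decoder samples exactly from $p_\delta$. Hence $J(\delta)=\mathbb E_{P_\delta}f$ and $\mathrm{KL}(p_\delta\|p_0)\le D(\delta)$.*

*Proof.* The gaps between the ticks of clock $a$ are independent exponentials of rate $e^{\delta_a}$. By memorylessness, given the past, so are the distances to the next ticks. A token with no ticks left has base probability zero. Thus $a$ is emitted with probability proportional to $\pi_0(a\mid x,y_{<t})e^{\delta_a}$. The decoder does not use $\delta$, so the KL bound follows by data processing. ∎

**Seeds.** An *$m$-seed* is a vector $W\in(0,\infty)^d$. A *rollout from $W$* draws fresh independent $\beta_a\sim\mathrm{Beta}(n_a,(m-1)n_a)$, with $\beta_a=1$ if $m=1$. It then runs the decoder on a fresh prompt with $G_a=\beta_aW_a$. We write $j_m(W)$ for its mean reward.

If $G_1,\dots,G_m$ are independent draws from $P_\delta$, this is the conditional law of $G_1$ given their sum, whatever $\delta$ is. Therefore
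$$j_m(W)=\mathbb E[f(G_1)\mid G_1+\dots+G_m=W],\qquad \mathbb E_{P^m_\delta}\,j_m=J(\delta).\tag{1}$$
Rollouts from a seed $W\sim P_0^m$ are each distributed as base-model rollouts, but they are correlated with one another.

## 4 Method

### 4.1 Searching over seeds

The first stage estimates the partition function
$$Z_m=\mathbb E_{W\sim P_0^m}\exp\big(m\,j_m(W)/\tau\big)$$
at a level $m=M\ge2/\tau$. Direct sampling could take exponentially many seeds in $M$. We instead grow seeds one summand at a time and prune those with low reward. Set
$$\eta=\frac1{100M},\qquad h=\frac{20\sqrt{\log_2 (2M)}}{\tau},\qquad B=\lceil(300M)^{8/\tau}\rceil,\qquad b=\Big\lceil\frac{50M^3}{\tau^2}\Big\rceil.$$

**Algorithm 1 (seed search).** For each guess $v=k\tau/M$ with $k=0,\dots,\lceil M/\tau\rceil$, perform $\lceil\log M\rceil$ independent runs:

1. Start with $100M$ particles, each with seed $0$ and weight $\eta$.
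2. For $i=1,\dots,M$, replace each particle $(W,u)$ by the survivors of $B$ independent trials. In each trial:
   - Draw $G\sim P_0$. Let $\hat\jmath$ be the average reward of $b$ rollouts from the $i$-seed $W+G$.
   - Set $\theta=\eta\exp(-h-2-i(\hat\jmath-v)/\tau)$ and $u'=\max(u/B,\theta)$.
   - Keep the particle $(W+G,u')$ with probability $u/(Bu')$.
3. Discard the run as soon as it has kept more than $4000M^2e^{h+2}(1+M)^{1/(2\tau^2)}$ particles in total.

Let $\widehat Z=\sum u\,e^{M\hat\jmath/\tau}$, summed over the level-$M$ particles of all remaining runs. Return $\widehat F=(\tau/M)\log\widehat Z$ and a seed $\widehat W$ drawn in proportion to its term in the sum. If the sum is empty, return arbitrary values.

### 4.2 From a seed to a logit bias

A stationary point of $F$ satisfies $e^{-\delta_a}=1-\partial_aJ(\delta)/(\tau n_a)$. The second stage uses $\widehat W$ to estimate the right-hand side at a near-optimal point, without knowing that point.

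**Algorithm 2 (bias estimation).** The inputs are $\widehat W$, an integer $s<M/6$, and a multiple $N$ of $s$.

1. Split each $\widehat W_a$ in independent $\mathrm{Dirichlet}(6n_a,\dots,6n_a,(M-6s)n_a)$ proportions. The first $s$ pieces form $s$ different 6-seeds.
2. Take $N/s$ rollouts from each of these seeds. Let $\hat g_a$ be the average of $rS_a$ over all $N$ rollouts, where $r$ is the reward and
$$S_a=n_a-(5n_a-1)\frac{\beta_a}{1-\beta_a}.$$
3. Set $\tilde\delta_a=-\log(1-\hat g_a/(\tau n_a))$. Return $\widehat\delta=\tilde\delta$ if it is defined and $D(\tilde\delta)\le1/\tau$. Otherwise return $\widehat\delta=0$.

## 5 Theoretical Analysis

Theorems 2–4 hold for every base model, prompt distribution and reward. Proofs are in Appendix A.

### 5.1 Seed selection is logit bias

By (1), a bias $\delta$ is reproduced by a seed law of relative entropy $mD(\delta)$. The next theorem gives a converse whose error does not involve the dimension.

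**Theorem 2 (Seeds and biases).**

*(a) Let $m$ be even and let $W\sim\nu$, where $\mathrm{KL}(\nu\|P_0^m)\le mK$. Let $G$ be drawn from the $m$-seed $W$. There is a random bias $\delta$ with*
$$\mathbb E D(\delta)\le K,\qquad \mathrm{KL}\big(\mathrm{law}(G)\,\|\,\mathbb E P_\delta\big)\le 4K/m.$$

*(b) For every $m\ge1$,*
$$F^\star\le\frac\tau m\log Z_m\le F^\star+\frac{\log(1+m)}{2\tau m}.$$

The usual Laplace approximation in $d$ dimensions has an error of order $\tau d\log(m)/m$. Part (b) replaces $d$ by $1/\tau^2$.

### 5.2 Estimating the optimum

**Theorem 3 (Dimension-free estimation).** *Algorithm 1 uses $M^{O(1/\tau^2)}$ rollouts, and with probability at least $1-2/M$,*
$$|\widehat F-F^\star|\le\frac{C\log M}{\tau M}.$$
*In particular, $(2/(\tau\varepsilon))^{O(1/\tau^2)}$ rollouts determine $F^\star$ to within $\varepsilon$ with probability at least $0.99$.*

*Moreover, conditionally on an event of probability at least $1-1/M$, the law $\nu$ of $\widehat W$ satisfies*
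$$\mathbb E_\nu j_M-\frac\tau M\mathrm{KL}(\nu\|P_0^M)\ge F^\star-\frac{C\log M}{M}.\tag{2}$$

### 5.3 Learning the bias

**Theorem 4 (Global optimization).** *With suitable $M,s,N$, Algorithms 1 and 2 use at most*
$$\frac{100\,d}{\tau\varepsilon}+C_\tau\,\varepsilon^{-O(1/\tau^2)}$$
*rollouts and return a bias with $\mathbb E F(\widehat\delta)\ge F^\star-\varepsilon$. The number of arithmetic and sampling operations is polynomial in $d$, $T$ and the number of rollouts.*

By Proposition 1, this gives a guarantee for the KL-regularized objective of [1] against every comparator $\delta\in\mathbb R^d$:
$$\mathbb E\big[J(\widehat\delta)-\tau\,\mathrm{KL}(p_{\widehat\delta}\|p_0)\big]\ge J(\delta)-\tau D(\delta)-\varepsilon.$$

Hard caps are not essential. Let $N_a$ be the number of occurrences of token $a$. For positive integers $w_a$, let $D_w$ denote $D$ with $w_a$ in place of $n_a$.

**Corollary 5 (Moment bounds).** *Suppose that $\mathbb E_{p_\delta}N_a^2\le w_a^2$ for all $a$ whenever $D_w(\delta)\le1/\tau$. Then $\max_\delta[J(\delta)-\tau D_w(\delta)]$ can be estimated to within $\varepsilon$ from a number of rollouts depending only on $\tau$ and $\varepsilon$. A bias with expected suboptimality at most $\varepsilon$ can be found from $O(d/(\tau^2\varepsilon^3))$ rollouts plus such a number.*

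### 5.4 Lower bounds

**Theorem 6.** *The following worst-case bounds hold when $d$ is large enough in terms of $\tau$ and $\varepsilon$, even if the base model is known.*

*(a) If $\varepsilon\le\tau/480$, achieving $\mathbb EF(\widehat\delta)\ge F^\star-\varepsilon$ requires $\Omega(d/(\tau\varepsilon))$ reward queries, even on freely chosen completions.*

*In (b)–(d), $\tau\le1/200$, and estimation means error at most $1/10$ with probability at least $2/3$.*

*(b) Estimating $F^\star$ requires $e^{\Omega(1/\tau)}$ reward queries.*

*(c) If every rollout is a fresh sample from $p_\delta$ for an adaptively chosen $\delta$, estimating $F^\star$ requires $\Omega(d^{1/10})$ rollouts.*

*(d) If prompts are available only as samples from $\rho$, estimating $\sup_\delta[J(\delta)-\tau\,\mathrm{KL}(p_\delta\|p_0)]$ requires $\Omega(d)$ prompts, however many completions are queried for each.*

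For $\varepsilon\le\tau/480$ and large $d$, the minimax number of rollouts for learning the bias is therefore $\Theta(d/(\tau\varepsilon))$, with absolute constants.

## 6 Discussion

**Ruling out a useful bias.** Theorem 3 can certify a negative answer, which a failed training run cannot. If $\widehat F\le J(0)+\varepsilon$, then with high probability no bias $\delta$ gains more than $\tau D(\delta)+2\varepsilon$ over the base model.

**A seed as an adapter.** Draw a 1-seed $G\sim P_0$, take a $\mathrm{Poisson}(1/\tau)$ number of rollouts, and accept the seed with probability equal to the product of their rewards. The acceptance probability is $e^{-(1-f(G))/\tau}$, so repeating until acceptance takes at most $e^{1/\tau}/\tau$ rollouts in expectation. The accepted seed has law $\nu\propto e^{f/\tau}P_0$, and
$$\mathbb E_\nu f-\tau\,\mathrm{KL}(\nu\|P_0)=\tau\log Z_1\ge F^\star.$$
On average over its selection, a seed found with very few rollouts thus matches the best bias on new prompts. This resembles the findings of [10], although their Gaussian biases with greedy decoding are not covered here. Any one seed may move the model far from $p_0$.

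**Context-dependent biases.** Suppose prefixes are divided into finitely many known classes, each with its own bias vector. Treating each (class, token) pair as a token reduces this setting to ours. The bound of Theorem 3 is independent of the number of classes.

## 7 Limitations

**Penalty.** The penalty $D$ can be much larger than the KL divergence, especially for tokens that are frequent on only a few prompts. Such biases are undervalued by $F$. Theorem 6(d) shows that the exact KL divergence cannot be substituted in Theorem 3.

**Access and constants.** Training uses the full next-token distribution, and the guarantees concern sampling rather than greedy decoding. The dimension-free terms are very large, and we report no experiments. There is also a gap between the exponent $1/\tau^2$ in Theorem 3 and the exponent $1/\tau$ in Theorem 6(b).

## 8 Conclusion

A logit bias affects a language model only through a vector of independent Gamma variables. Sharing part of this randomness across rollouts separates global search from parameter estimation. The cost of the search does not depend on the vocabulary or the horizon, and estimation then proceeds at the minimax rate. Whether the same separation holds for general last-layer updates remains open.

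## Appendix A: Proofs

Two lemmas come first, followed by the results of Section 5. We use Pinsker's inequality and the Gibbs variational principle,
$$\log\mathbb E_Pe^g=\max_\nu\,[\mathbb E_\nu g-\mathrm{KL}(\nu\|P)].$$

### A.1 Entropy increments

**Lemma 7.** *Let $W\sim\nu$ with $H=\mathrm{KL}(\nu\|P_0^m)<\infty$, and let $G$ be drawn from the $m$-seed $W$. There are random biases $\delta^0,\dots,\delta^{m-1}$ and numbers $\Delta_k\ge0$ such that, with $\Phi_k=\mathbb ED(\delta^k)$:*

*(i) $\mathrm{KL}(\mathrm{law}(G)\|\mathbb EP_{\delta^k})\le\Delta_k$ for every $k$;*

*(ii) $\sum_{k=0}^{m-1}(\Phi_k+\Delta_k)=H$;*

*(iii) $\Phi_k+\Delta_k\le\Phi_{k+1}$ for $k\le m-2$.*

*Proof.* Take an array of independent unit exponentials with $mn_a$ entries in row $a$. Reweight its law by $d\nu/dP_0^m$, evaluated at the row sums. The new law has relative entropy $H$, so its entries have finite means. Its density depends only on the row sums.

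Divide the array into $m$ blocks, each containing $n_a$ entries of row $a$. The row sums within any one block have the law of $G$. Let $\mathcal F_k$ be generated by the first $k$ blocks. By symmetry, all remaining entries of row $a$ have the same conditional mean $\mu^k_a$ given $\mathcal F_k$. Put $\delta^k_a=-\log\mu_a^k$.

Let $\Delta_k$ be the expected KL divergence of block $k+1$, given $\mathcal F_k$, from independent exponentials with means $\mu_a^k$. Convexity and data processing give (i).

Let $c_k$ be the same divergence taken from unit exponentials. The log-density ratio of the exponential law with mean $\mu$ to the unit exponential is $X-X/\mu-\log\mu$. Its expectation is $\kappa(\mu)$ when $X$ has mean $\mu$. Hence $c_k=\Phi_k+\Delta_k$, and the chain rule gives (ii).

For (iii), reveal block $k+1$ one entry at a time. Let $X$ be the current entry, in row $a$, and let $X'$ be an entry of that row in block $m$. Given everything revealed before $X$, the pair $(X,X')$ has a density of the form $q(x+x')$. Put
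$$q_1(x)=\int_x^\infty q,\qquad q_2(x)=\int_x^\infty q_1.$$
Then $X$ has density $q_1$ and survival function $q_2$. After $X$ is revealed, the conditional mean of $X'$ is
$$\mu'=\frac{\int_0^\infty y\,q(X+y)\,dy}{q_1(X)}=\frac{q_2(X)}{q_1(X)}.$$
Since $q_2(X)$ is uniform, $\mathbb E\log q_2(X)=-1$. Also $\mathbb EX=\mathbb EX'=\mathbb E\mu'$. The contribution of $X$ to $c_k$ is therefore
$$\mathbb E[\log q_1(X)+X]=\mathbb E[\mu'-1-\log\mu']=\mathbb E\kappa(\mu').$$
Now $\mu'$ is a conditional expectation of $\mu_a^{k+1}$ and $\kappa$ is convex, so this is at most $\mathbb E\kappa(\mu_a^{k+1})$. Summing over the block gives $c_k\le\Phi_{k+1}$. ∎

### A.2 Contraction of nonlinear terms

**Lemma 8.** *Let $G_1,\dots,G_i$ be independent draws from $P_\delta$ with sum $W$. If $\varphi\in L^2(P_\delta)$ is orthogonal to all affine functions, then*
$$\mathbb E\big(\mathbb E[\varphi(G_1)\mid W]\big)^2\le \frac{2}{i^2}\,\mathbb E\varphi^2.$$

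*Proof.* Consider first one coordinate, with cap $n$, and rescale its rate to 1. Write $(n)_l$ for the rising factorial. The monic Laguerre polynomials $\ell^n_l$ form an orthogonal basis for the Gamma law of shape $n$, with squared norms $l!\,(n)_l$.

Since $\mathbb E[G_1^l\mid W]=W^l(n)_l/(in)_l$, the function $\mathbb E[\ell_l^n(G_1)\mid W]$ is a polynomial with leading coefficient $(n)_l/(in)_l$. It is orthogonal to $W^k$ for $k<l$, because $\mathbb E[W^k\mid G_1]$ has degree $k$. It therefore equals $\frac{(n)_l}{(in)_l}\ell_l^{in}(W)$.

So conditioning preserves the orthogonality of the basis and multiplies squared norms by $(n)_l/(in)_l$. This factor is $1/i$ for $l=1$ and at most $2/i^2$ for $l\ge2$. In $d$ coordinates the factors multiply, and $\varphi$ contains only terms of total degree at least 2. ∎

### A.3 Seeds and biases (Theorem 2)

*(a)* Apply Lemma 7 and take $\delta=\delta^k$ with $k$ uniform on $\{0,\dots,m/2-1\}$. The $\Phi_k$ are nondecreasing and sum to at most $mK$. Hence $\mathbb ED(\delta)\le K$ and $\Phi_{m/2}\le2K$. By (iii), $\sum_{k<m/2}\Delta_k\le\Phi_{m/2}$. Part (i) and convexity give the bound $4K/m$.

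*(b)* The lower bound is the variational principle with $\nu=P_\delta^m$, together with (1).

For the upper bound, take the maximizer $\nu\propto e^{mj_m/\tau}P_0^m$ and put $\bar J=\mathbb E_\nu j_m$. Then $(\tau/m)\log Z_m=\bar J-\tau H/m$. Lemma 7(i) and Pinsker's inequality give, for each $k$,
$$\bar J\le\mathbb EJ(\delta^k)+\sqrt{\Delta_k/2}\le F^\star+\tau\Phi_k+\sqrt{\Delta_k/2}.$$
Set $y_k=2\tau(\bar J-F^\star-\tau\Phi_k)$ and $y_k'=y_k-2\tau^2\Delta_k$. The last display gives $y_k'\le y_k-(y_k)_+^2$, and (iii) gives $y_{k+1}\le y_k'$.

The map $y\mapsto y-y_+^2$ is at most $1/4$ and is increasing for $y\le1/2$. By induction, $y_k'\le1/(k+4)$. Finally, by (ii),
$$2\tau\Big(\frac\tau m\log Z_m-F^\star\Big)=\frac1m\sum_{k=0}^{m-1}y_k'\le\frac{\log(1+m)}m.\qquad∎$$

### A.4 Dimension-free estimation (Theorem 3)

There are $R=M^{O(1)}$ runs. Each particle costs at most $Bb$ rollouts, so the discarding rule gives the stated total.

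A level-$i$ particle has a history $(G_1,\hat\jmath_1,\dots,G_i,\hat\jmath_i)$ and seed $W_i=G_1+\dots+G_i$. Let $Q_0$ be the law of a history generated without pruning. Pruning preserves expected weight. Thus, if the discarding rule is ignored, every $g\ge0$ satisfies
$$\mathbb E\sum_{\text{level }i}u\,g(\text{history})=\mathbb E_{Q_0}g.\tag{3}$$
Put $\zeta_i=i(\hat\jmath_i-j_i(W_i))/\tau$. Hoeffding's lemma and Chebyshev's inequality give
$$\mathbb E[e^{\zeta_i}\mid W_i]\le2,\qquad \Pr(|\zeta_i|>1\mid W_i)\le\frac1{200M}.\tag{4}$$

Fix a maximizer $\delta^\star$ of $F$. Let $L=dP_{\delta^\star}/dP_0$ and $L_i=\prod_{l\le i}L(G_l)$. Let $Q_\star$ be the law of a history in which the $G_l$ are drawn from $P_{\delta^\star}$. Its density with respect to $Q_0$ at level $i$ is $L_i$. Define
$$Y_i=i\,(j_i(W_i)-F^\star)/\tau-\log L_i.$$
Call a history *good* if $|Y_l|\le h$, $|\zeta_l|\le1$ and $L(G_l)\le B$ at each of its levels $l$.

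*Step 1: a level-$M$ history is good with $Q_\star$-probability at least $1-3/200$.*

Put $\varphi=(f-F^\star)/\tau-\log L$, which has mean zero under $P_{\delta^\star}$. Differentiating under the integral gives
$$\tau\,\mathbb E_{P_{\delta^\star}}\big[\varphi(G)\,(n_a-e^{\delta^\star_a}G_a)\big]=\partial_aF(\delta^\star)=0.$$
Since $\log L$ is affine, $\varphi$ is the residual of $f/\tau$ after projection onto affine functions. In particular, $\mathbb E\varphi^2\le1/(4\tau^2)$.

By (1), $Y_i/i=\mathbb E[\varphi(G_1)\mid W_i,G_{i+1},\dots,G_M]$. This is a reverse martingale, and Lemma 8 gives $\mathbb EY_i^2\le1/(2\tau^2)$. Doob's inequality bounds the probability that $|Y_i|>h$ for some $i\in[2^l,2^{l+1})$ by $2/(\tau h)^2$. Summing over at most $\log_2(2M)$ such ranges gives $1/200$.

Next put $\mu_a=e^{-\delta_a^\star}$. Under $P_{\delta^\star}$,
$$\log L=D(\delta^\star)+\sum_a(\mu_a-1)(\Gamma_a-n_a),$$
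where the $\Gamma_a$ are independent Gamma variables of shape $n_a$ and rate 1. From $D(\delta^\star)\le1/\tau$ we get $\mu_a\le4/\tau$. The inequality $(\mu-1)^2\le2\max(1,\mu)\kappa(\mu)$ then gives $\sum_an_a(\mu_a-1)^2\le8/\tau^2$.

For $|c|\le1/2$ we have $\log\mathbb Ee^{c(\Gamma_a-n_a)}\le n_ac^2$. Hence $\mathbb EL^{\tau/8}\le e^{1/4}$, and $\Pr(L>B)\le1/(200M)$. A union bound over levels, here and in (4), completes the step.

*Step 2: good particles survive.*

Fix a run whose guess satisfies $F^\star\le v\le F^\star+\tau/M$, and ignore the discarding rule for now. On a good history,
$$\theta L_i=\eta\exp\big(-h-2-Y_i-\zeta_i+i(v-F^\star)/\tau\big)\le\eta.$$
Since also $L(G_i)\le B$, induction shows that every good level-$i$ particle has $uL_i\le\eta$.

Let $U_i$ be the sum of $uL_i$ over good level-$i$ particles. Then $U_0=1$, the sequence is a supermartingale, and $\mathbb EU_M\ge1-3/200$ by (3). Given the past, $U_i$ is a sum of independent terms in $[0,\eta]$. Its expected conditional variance is therefore at most $\eta$.

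The Doob decomposition gives $U_M=1+E-A$, where $\mathbb EE^2\le M\eta=1/100$, $A\ge0$ and $\mathbb EA\le3/200$. Consequently
$$\Pr(U_M<1/4)\le\Pr(E\le-1/2)+\Pr(A\ge1/4)\le1/10.$$

*Step 3: the run is rarely discarded.*

Every kept particle has $u\ge\theta$. By (3), (4) and Theorem 2(b), the expected number of level-$i$ particles is at most
$$\mathbb E_{Q_0}[1/\theta]\le200Me^{h+2}Z_ie^{-iv/\tau}\le200Me^{h+2}(1+M)^{1/(2\tau^2)}.$$
By Markov's inequality, the run is discarded with probability at most $1/20$.

*Step 4: accuracy.*

A good level-$M$ particle contributes at least $uL_Me^{MF^\star/\tau-h-1}$ to $\widehat Z$. There are $\lceil\log M\rceil$ runs with the guess $v$, and each fails in Step 2 or Step 3 with probability at most $3/20<1/e$. Thus the event
$$\mathcal S=\{\widehat Z\ge\tfrac14e^{MF^\star/\tau-h-1}\}$$
has probability at least $1-1/M$.

In the other direction, (3) and (4) show that for every $g\ge0$, summing over all remaining runs,
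$$\mathbb E\sum u\,e^{M\hat\jmath/\tau}g(W_M)\le2R\,\mathbb E_{P_0^M}\big[e^{Mj_M/\tau}g\big].\tag{5}$$
Taking $g=1$ gives $\widehat Z\le2MRZ_M$ with probability at least $1-1/M$. Theorem 2(b) now yields the bound on $|\widehat F-F^\star|$. For accuracy $\varepsilon$, take $M=\lceil C/(\tau\varepsilon)^2\rceil$.

Finally, (5) shows that the law $\nu$ of $\widehat W$ given $\mathcal S$ satisfies
$$d\nu/dP_0^M\le16Re^{h+1}e^{M(j_M-F^\star)/\tau}.$$
Taking logarithms and averaging under $\nu$ gives (2). ∎

### A.5 Global optimization (Theorem 4)

In this section, write $\langle v,v'\rangle=\sum_an_av_av_a'$ and $\|v\|^2=\langle v,v\rangle$. Take $\sigma=c_\tau\varepsilon^4$, with $c_\tau>0$ sufficiently small, and $s=\lceil\sigma^{-2}\rceil$. Let $N$ be the least multiple of $s$ that is at least $100d/(\tau\varepsilon)$.

The last line of Algorithm 2 ensures that $F(\widehat\delta)\ge-1$. It also ensures that $F(\widehat\delta)\ge F(\tilde\delta)$ whenever $\tilde\delta$ is defined.

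*Step 1: reduction to independent seeds.*

Let $q=6s$ and let $M$ be a large multiple of $2q$. Condition on $\mathcal S$. By (2), $H=\mathrm{KL}(\nu\|P_0^M)\le2M/\tau$. Let $W'$ be the sum of the $s$ pieces kept by Algorithm 2.

Apply Theorem 2(a) with caps $qn_a$ and $m=M/q$. It gives a random $\delta$ with $\mathbb ED(\delta)\le H/M$ such that the law of $W'$ is within total variation distance $\omega=2q/\sqrt{\tau M}$ of $\mathbb EP_\delta^q$. Since $\mathbb E_\nu j_M=\mathbb Ej_q(W')$, equations (1) and (2) imply
$$\mathbb EF(\delta)\ge F^\star-\omega-C(\log M)/M.$$

Choose $M\le C_\tau\varepsilon^{-O(1)}$ so that $\omega+C(\log M)/M\le\varepsilon\sigma^2/20$. Then $F(\delta)\ge F^\star-\sigma^2$ except with probability $\varepsilon/20$. If $W'\sim P_\delta^q$, its $s$ pieces are independent draws from $P_\delta^6$.

At a total cost of $2(1/M+\omega+\varepsilon/20)\le\varepsilon/3$, we may therefore assume that the seeds are independent draws from $P^6_\delta$, for a fixed $\delta$ with $F(\delta)\ge F^\star-\sigma^2$. Such a $\delta$ has $D(\delta)\le2/\tau$, so $\mu_a=e^{-\delta_a}$ lies in $[1/C_\tau,C_\tau]$.

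*Step 2: $\delta$ is nearly stationary.*

Let $\|v\|=1$. The second derivative of $J$ along $v$ is
$$\mathbb E_{P_\delta}\Big[f\cdot\Big(\big(\textstyle\sum_av_a(n_a-e^{\delta_a}G_a)\big)^2-\sum_av_a^2e^{\delta_a}G_a\Big)\Big]\ge-1,$$
and the same bound holds at every other point. The second derivative of $D$ along $v$ is at most $C_\tau$ between $\delta$ and $\delta+v$. Hence
$$\sigma^2\ge F(\delta+\sigma v)-F(\delta)\ge\sigma\sum_av_a\partial_aF(\delta)-C_\tau\sigma^2.$$
Maximizing over $v$ gives $\sum_a(\partial_aF(\delta))^2/n_a\le C_\tau\sigma^2$.

*Step 3: the estimation error.*

Given a seed, the $S_a$ are independent. The moments of the Beta law give
$$\mathbb ES_a=0,\qquad \mathbb ES_a^2=n_a+\frac{n_a(n_a+1)}{5n_a-2}\le2n_a,\qquad \mathbb ES_a^4\le Cn_a^2.$$
By Bessel's inequality, $g_a(W)=\mathbb E[rS_a\mid W]$ satisfies $\sum_ag_a(W)^2/n_a\le2$.

When $W\sim P_\delta^6$, the vector $G'=W-G$ is independent of $(G,r)$, and $\mathbb E[(5n_a-1)/G_a']=e^{\delta_a}$. Therefore
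$$\mathbb Eg_a(W)=\mathbb E[f(G)(n_a-e^{\delta_a}G_a)]=\partial_aJ(\delta).$$

Let $\bar g$ be the average of $g$ over the $s$ seeds. Using $\partial_aD=n_a(1-\mu_a)$, the error $\xi_a=1-\hat g_a/(\tau n_a)-\mu_a$ splits as $\xi=\xi'+\xi''$, where
$$\xi_a'=-\frac{\partial_aF+\bar g_a-\partial_aJ}{\tau n_a},\qquad \xi_a''=-\frac{\hat g_a-\bar g_a}{\tau n_a}.$$
Step 2 and the Bessel bound give $\mathbb E\|\xi'\|^2\le C_\tau\sigma^2$. Given the seeds, $\xi''$ is an average of $N$ independent centered vectors. For every $v$,
$$\mathbb E\|\xi''\|^2\le\frac{2d}{\tau^2N},\qquad \mathbb E\langle\xi'',v\rangle^2\le\frac{2\|v\|^2}{\tau^2N},\qquad \mathbb E\sum_a(\xi_a'')^4\le\frac{Cd}{\tau^4N^2}.$$
Since $N\ge\max(d,\sigma^{-2})$, it follows that
$$\mathbb E\|\xi\|^2\le\frac{2d}{\tau^2N}+C_\tau\sigma^2,\qquad \mathbb E\langle\xi,v\rangle^2\le C_\tau\sigma^2\|v\|^2,\qquad \mathbb E\max_a\xi_a^2\le C_\tau\sigma.\tag{6}$$

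Put $z_a=\xi_a/\mu_a$. Let $\mathcal A$ be the event that $\|\xi\|^2\le1/\tau$ and $\max_a|z_a|\le\sigma^{1/4}$. We may assume $\sigma^{1/4}\le1/2$, so $\tilde\delta$ is defined on $\mathcal A$. By (6),
$$\Pr(\mathcal A^c)\le 2d/(\tau N)+C_\tau\sigma^{1/2}\le1/2.$$

*Step 4: the change in penalty.*

On $\mathcal A$,
$$D(\tilde\delta)-D(\delta)=\langle1-1/\mu,\xi\rangle+\sum_an_a\kappa(1+z_a)\le\langle1-1/\mu,\xi\rangle+\|z\|^2.$$
Since $\|1-1/\mu\|^2\le C_\tau D(\delta)$, the first term has expected absolute value at most $C_\tau\sigma$. Coordinates with $\mu_a\ge1/2$ contribute at most $4\|\xi\|^2$ to $\|z\|^2$. The other coordinates have $\sum n_a\le D(\delta)/\kappa(1/2)$, so they contribute at most $C_\tau\sigma^{1/2}$. Thus
$$\tau\,\mathbb E\big[(D(\tilde\delta)-D(\delta))\mathbf 1_{\mathcal A}\big]\le8d/(\tau N)+C_\tau\sigma^{1/2}.$$

*Step 5: the change in reward.*

The error need not be small in norm, but by (6) it is small in every fixed direction. We use this to compare $\bar P=\mathbb E[P_{\tilde\delta}\mid\mathcal A]$ with $P_\delta$. Let $z,z'$ be independent copies, both conditioned on $\mathcal A$. Integrating the product of two Gamma likelihood ratios gives
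$$1+\chi^2(\bar P\|P_\delta)=\mathbb E\prod_a(1-z_az_a')^{-n_a}\le\mathbb E\exp\big(|\langle z,z'\rangle|+\sigma^{1/2}\|z\|^2\big).$$
The exponent is always at most $C_\tau$, and by (6) its mean is at most $C_\tau\sigma^{1/2}$. Hence $\chi^2\le C_\tau\sigma^{1/2}$, and
$$\mathbb E[J(\tilde\delta)\mid\mathcal A]=\mathbb E_{\bar P}f\ge J(\delta)-C_\tau\sigma^{1/4}.$$

Combining Steps 4 and 5, and charging a loss of 2 on $\mathcal A^c$, gives
$$\mathbb EF(\widehat\delta)\ge F^\star-\frac{12d}{\tau N}-C_\tau\sigma^{1/4}\ge F^\star-\frac\varepsilon2.$$
Adding the cost of Step 1 proves the guarantee. The number of rollouts is $N+M^{O(1/\tau^2)}$. Each rollout or particle takes a number of operations polynomial in $d$ and $T$. ∎

### A.6 Moment bounds (Corollary 5)

Let $K=\lceil1/(\tau\varepsilon^2)\rceil$, $n_a=Kw_a$ and $\tau'=\tau/K$, so that $\tau'D=\tau D_w$. Extend each clock beyond $G_a$ by a fresh unit-rate Poisson process. With $G\sim P_\delta$, the decoder then samples from the law $p_\delta'$ in which the bias on $a$ is switched off after $n_a$ occurrences. Theorems 2–4 use only the representation $J(\delta)=\mathbb E_{P_\delta}f$, so they apply to $p_\delta'$ with parameter $\tau'$.

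At a given prefix, let $\vartheta$ be the part of $\delta$ that is switched off. The KL divergence of $\pi_\delta$ from the modified policy is
$$\mathbb E_{\pi_\delta}\vartheta+\log\mathbb E_{\pi_\delta}e^{-\vartheta}\le\mathbb E_{\pi_\delta}\kappa(e^{-\vartheta}).$$
Suppose $D_w(\delta)\le1/\tau$. The chain rule and the inequality $(N_a-n_a)_+\le N_a^2/(4n_a)$ give
$$\mathrm{KL}(p_\delta\|p_\delta')\le\sum_a\mathbb E_{p_\delta}(N_a-n_a)_+\,\kappa(e^{-\delta_a})\le\frac{D_w(\delta)}{4K}\le\frac{\varepsilon^2}4.$$
The two objectives thus differ by at most $\varepsilon$ on $\{D_w\le1/\tau\}$. This set contains their maximizers and the output of Algorithm 2. Rescaling $\varepsilon$ finishes the proof. ∎

### A.7 Lower bounds (Theorem 6)

Every model below has a filler token $\circ$. To *flip $a$* is to emit $a$ or $\circ$ with equal base probability, and we record the outcome as $+1$ or $-1$. Under a bias $\delta$, flips are independent with means $t_a=\tanh((\delta_a-\delta_\circ)/2)$. The cap of $a$ is its number of flips, and the cap of $\circ$ is $T$. Our comparators have $\delta_\circ=0$. Inner products are now Euclidean, and $o(1)$ refers to $d\to\infty$.

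*(a)* Flip each of $k=d-1$ tokens once, obtaining $z\in\{\pm1\}^k$. Draw $v$ uniformly from $\{\pm1\}^k$. Let the reward be Bernoulli with mean
$$\tfrac12+\gamma\sin(\langle v,z\rangle/\sqrt k),\qquad \gamma^2=120\tau\varepsilon\le\tfrac14.$$
With $\alpha=k^{-1/2}$, we have $\mathbb Ee^{\mathrm i\alpha\langle v,z\rangle}=\prod_a(\cos\alpha+\mathrm iv_at_a\sin\alpha)$. This number has modulus in $[1/2,1]$ and argument $\alpha\langle v,t\rangle+o(1)$, uniformly in $t$.

Take $\delta=\lambda v/\sqrt k$ with $\lambda=\gamma/(10\tau)\le1/20$. This gives
$$F^\star-\tfrac12\ge\tfrac\gamma2\sin\tfrac\lambda2-\tfrac{\tau\lambda^2}2-o(1)\ge2\varepsilon.$$

For an arbitrary bias, $D\ge\mathrm{KL}\ge\|t\|^2/2$. If $c$ is the cosine of the angle between $v$ and $t$, with $c=0$ when $t=0$, then
$$F-\tfrac12\le\gamma|c|\,\|t\|-\tau\|t\|^2/2+o(1)\le60\varepsilon c^2+o(1).$$
A successful algorithm therefore has $\mathbb Ec^2\ge1/60-o(1)$.

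Each reward has KL divergence at most $4\gamma^2$ from a fair coin. After $N$ queries, the mutual information between $v$ and the output is thus at most $4\gamma^2N$. For an independent $v$, sub-Gaussianity gives $\mathbb Ee^{kc^2/4}\le\sqrt2$. The variational principle yields $k\,\mathbb Ec^2/4\le4\gamma^2N+\log\sqrt2$, so $N=\Omega(d/(\tau\varepsilon))$.

*(b)* Flip $k=\lfloor1/(2\tau)\rfloor\ge100$ tokens once. The zero reward has $F^\star=0$. For the reward $\mathbf 1\{\langle v,z\rangle\ge k/4\}$ with $v\in\{\pm1\}^k$, the bias $\delta=v$ and Hoeffding's inequality give
$$F^\star\ge1-e^{-0.022k}-0.72\,\tau k\ge1/2.$$
If $v$ is uniform, a fixed query is rewarded with probability at most $e^{-k/32}$. The two cases produce the same transcript until a query is rewarded. Hence at least $e^{k/32}/3$ queries are needed.

*(c)* Flip each of $k=d-1$ tokens twice, obtaining $z$ and $z'$. A completion *passes* if $\langle z,z'\rangle\le k^{0.55}/2$, and has reward 0 otherwise. Under the null hypothesis, a passing completion receives a fair coin, so $F^\star\le1/2$. Under the alternative, it receives $\mathbf 1\{\langle v,z\rangle>0\}$, where $v\sim\mathcal N(0,I_k)$ is drawn once.

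The bias $\delta_a=6\,\mathrm{sign}(v_a)/\sqrt k$ has $D=36+o(1)$ and passes with probability $1-o(1)$. With probability $1-o(1)$ over $v$, Hoeffding's inequality gives it reward at least $1-e^{-9/\pi}-o(1)$. In that case $F^\star\ge3/4$.

Consider $N\le k^{1/10}$ rollouts under the null, with adaptively chosen mean vectors $t^1,\dots,t^N$. Note that $\mathbb E\langle z,z'\rangle=\|t\|^2$. By Hoeffding's inequality, with probability $1-o(1)$:

- every passing rollout $l$ has $\|t^l\|^2\le k^{0.55}$;
- $|\langle z^i,z^l-t^l\rangle|\le k^{0.55}$ for all $i<l$.

Distinct passing rollouts then satisfy $|\langle z^i,z^l\rangle|\le2k^{0.775}$.

Fix such a transcript, with $p$ passing rollouts. The covariance matrix of the corresponding Gaussians $\langle v,z^i\rangle/\sqrt k$ has eigenvalues in $[1-\alpha,1+\alpha]$, where $\alpha=2Nk^{-0.225}$. Comparing densities, every sign pattern has probability at least
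$$2^{-p}\Big(\frac{1-\alpha}{1+\alpha}\Big)^{p/2}=(1-o(1))\,2^{-p},$$
because $N\alpha\to0$. All other factors in the probability of the transcript agree under the two hypotheses. The hypotheses are therefore at total variation distance $o(1)$.

*(d)* Take two disjoint sets of $k=\lfloor(d-1)/2\rfloor$ tokens. A prompt is a uniform pair $(a,a')$ with one token from each set, and the model flips both. The reward is 1 if the product of the two outcomes equals a hidden sign $\chi(a,a')$, and 0 otherwise.

If $\chi(a,a')=v_av_{a'}$ for uniform signs $v$, the supremum is at least $1-2\tau\log2$. Suppose instead that the $k^2$ signs are independent and uniform. Since $J$ is multilinear in $t$, its supremum is attained at a sign vector. Hoeffding's inequality and a union bound over the $2^{2k}$ sign vectors bound it by $1/2+o(1)$, with probability $1-o(1)$.

View $N\le k/30$ sampled prompts as the edges of a bipartite multigraph. It contains a cycle with probability at most $\sum_{l\ge2}(N/k)^l<1/100$. On a forest, the observed signs are independent and uniform in both cases. The two cases therefore cannot be distinguished with probability $2/3$. ∎
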